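# Boundedness of KKT Multipliers for Almost All Perturbations of a Nonsmooth Fractional Program: The Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

*We consider fractional programs in $\mathbb R^n$ with inequality, equality and set constraints, under linear perturbations of the objective and shifts of the right-hand sides. The data, including a penalty function for the set, are locally differences of lower-$C^{1,\alpha}$ functions, $0<\alpha\le1$. Multipliers are defined by bounded semi-regular convexificators lying in the affine hulls of the Clarke subdifferentials. We prove that if $\alpha\ge (n-1)/(n+1)$, then for almost every perturbation every Karush-Kuhn-Tucker (KKT) point satisfies a nonsmooth linear independence qualification and has a unique multiplier. If there are no equality constraints, every local solution is such a point. The same holds at local solutions where the equality constraints are $C^1$ with independent gradients and the Clarke tangent cone has interior points. Differences of convex functions are covered in every dimension, although Sard's theorem fails for them. The exponent is sharp for every $n\ge2$: below it, a $C^{1,\alpha}$ problem with one inequality can have unbounded multipliers at its unique global solution for a set of perturbations of positive measure.*

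***Keywords**: Fractional problem, Multiplier vector, Constraint qualification, Convexificator, Genericity, DC function.*

## 1. Introduction

We ask how often the set of KKT multipliers of a nonsmooth program is nonempty and bounded. Gauvin [13] proved that, at a local solution of a smooth program, this happens exactly when the Mangasarian-Fromovitz constraint qualification holds. Nguyen, Strodiot and Mifflin [20] extended the equivalence to Lipschitz objectives and inequalities, and Li and Zhang [19] studied multiobjective problems. Ansari Ardali [1] obtained it for fractional programs with a set constraint, in terms of the convexificators of Demyanov [8] and Jeyakumar and Luc [15].

These theorems exchange one property of an unknown solution for another, and do not say whether either should be expected. The classical answer is due to Spingarn and Rockafellar [23]: if the constraints are of class $C^n$, the active gradients are independent for almost every right-hand side. The proof is an application of Sard's theorem, which remains the standard tool; see [16] for a recent instance. The nonsmooth, nonconvex extensions known to us need a structure that restores a Sard or transversality theorem. They concern semialgebraic or definable data [5, 10], countable selections of sufficiently smooth functions [2], and abs-smooth functions [4]. Convex problems in conic form are treated in [21].

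By Whitney's example [25], Sard's theorem fails already for $C^2$ functions of three variables. Hence it fails for differences of convex (DC) functions. For Lipschitz data, Clarke [6] showed that inequality constrained problems are calm for almost every right-hand side. This yields multipliers, but neither their boundedness nor a qualification of Mangasarian-Fromovitz type.

Our aim is to determine, on the Hölder scale, the regularity under which multipliers are almost always bounded. We use the class $\mathcal D^\alpha$ of local differences of lower-$C^{1,\alpha}$ functions. It contains all DC functions and all $C^{1,\alpha}$ functions, and it is stable under finite maxima and minima. For $n\ge2$ and $0<\alpha\le1$ we show that all problems of this class have bounded multiplier sets, for almost every linear perturbation of the objective and shift of the constraints, if and only if
$$\alpha\ \ge\ \frac{n-1}{n+1}.$$
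Here the convexificators must lie in the affine hulls of the Clarke subdifferentials. The critical order of smoothness is thus $2n/(n+1)<2$, instead of $n$, and it is needed only from one side for each term of the difference.

In the positive range we prove more than boundedness. Every KKT point satisfies a linear independence condition and has a unique multiplier, even when the equality constraints are nonsmooth. To conclude that a local solution is a KKT point, we assume either that there are no equalities or that the two structural hypotheses of [1] hold: independent $C^1$ equalities and a Clarke tangent cone with interior points.

The main tool is a covering lemma. Functions of class $\mathcal D^\alpha$ behave like $C^{1,\alpha}$ functions on suitable convex cells, and these cells obey the same weighted count as a grid of cubes. The cells are Macbeath regions, as in the cap covering of Ewald, Larman and Rogers [11]. The closest earlier estimate is that of Fu, Pokorný and Rataj [12], who sharpened the theorem of [11] to bound the Minkowski content of the normal bundles of sets defined by DC functions. We count the cells with the logarithmic Laplace transform, a device used by Klartag [17]. At the critical exponent we use density points, as Bates [3] did for Sard's theorem.

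Section 2 contains the definitions and the covering lemma. In Section 3 we introduce the constraint qualification, prove the main theorem (Theorem 3.4) and show that its exponent is sharp (Theorem 3.6).

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $\operatorname{vol}$ for Lebesgue measure, $\operatorname{co}$ for the convex hull, $A^\circ$ for the polar set of $A$, and $d_S$ for the distance to $S$. The Clarke subdifferential, tangent cone and normal cone [7] are denoted by $\partial\psi(x)$, $T^C(S,x)$ and $N^C(S,x)$. The letter $C$ denotes constants that may change from line to line.

Let $\psi$ be locally Lipschitz, with upper and lower Dini derivatives $\psi^+(x;d)$ and $\psi^-(x;d)$. Closed sets $\partial^*\psi(x)$ and $\partial_*\psi(x)$ are an *upper* and a *lower semi-regular convexificator* of $\psi$ at $x$, respectively, if for all $d$
$$\psi^+(x;d)\le\sup_{\xi\in\partial^*\psi(x)}\langle\xi,d\rangle,\qquad \psi^-(x;d)\ge\inf_{\xi\in\partial_*\psi(x)}\langle\xi,d\rangle .$$
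Every closed superset of such a set is again one, so a boundedness theorem must restrict their size. We call a semi-regular convexificator *admissible* if it is bounded and lies in the affine hull of $\partial\psi(x)$. The Clarke and Michel-Penot subdifferentials are admissible, as is every semi-regular convexificator contained in them.

**Definition 2.1.** Let $0<\alpha\le1$. A Lipschitz function $p$ on an open ball $O$ is *$\alpha$-paraconvex* if there is $C_0$ such that
$$p(z)\ge p(x)+\langle\xi,z-x\rangle-C_0|z-x|^{1+\alpha}\qquad(x,z\in O,\ \xi\in\partial p(x)).\tag{1}$$
A function on $\mathbb R^n$ is of *class $\mathcal D^\alpha$* if near each point it is a difference of two $\alpha$-paraconvex functions. A closed set $S$ is of *class $\mathcal D^\alpha$* if near each of its points there is such a difference $s$, with $s=0$ on $S$ and $s\ge\varepsilon d_S$ for some $\varepsilon>0$.

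Locally, the $\alpha$-paraconvex functions are the lower-$C^{1,\alpha}$ functions of [9]. By (1), $\partial p(x)$ is a singleton wherever $p$ is differentiable, hence almost everywhere.

**Example 2.2.** Convex functions, $C^{1,\alpha}$ functions and suprema of families bounded in $C^{1,\alpha}$ are locally $\alpha$-paraconvex. The class $\mathcal D^\alpha$ is a vector lattice. It contains $\mathcal D^1$, which is the class of DC functions. Its members need not be Clarke regular or definable, and they may be nondifferentiable on a dense set. Sets of class $\mathcal D^\alpha$ include:

- closed convex sets, with $s=d_S$;
- sets $\{\psi\le0\}$, where $\psi\in\mathcal D^\alpha$ and $0\notin\partial\psi$ on $\{\psi=0\}$, with $s=\max\{\psi,0\}$;
- finite unions of such sets, with $s$ the minimum of their penalty functions.

The next two lemmas construct the cells.

**Lemma 2.3.** *Let $R:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, let $\delta>0$, and put*
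$$M(x)=\{w: R(x+w)+R(x-w)-2R(x)\le\delta\}.$$
*Then:*

*(i) $\int_{\mathbb R^n}(\operatorname{vol}M(x))^{-2}\,dx\le C(L/\delta)^n$, where $C$ depends only on $n$;*

*(ii) if $z\in x+\frac18M(x)$, then $\frac14M(x)\subset M(z)\subset4M(x)$.*

**Proof.** Each $M(x)$ is a closed, convex, symmetric neighborhood of $0$.

(i) The domain of the conjugate $R^*$ lies in $L\mathbb B$. If it has no interior, each $M(x)$ contains a line and the integrand vanishes. Assume that it has interior points. Let
$$D(x)=\{\zeta: R(x)+R^*(\zeta)-\langle x,\zeta\rangle\le\delta\}$$
be the $\delta$-subdifferential. Its support function is $w\mapsto\inf_{t>0}(R(x+tw)-R(x)+\delta)/t$; see [14, Chapter XI]. If the support function of $D(x)-D(x)$ is less than $\delta$ at $w$, there are $t,t'>0$ with
$$\frac{R(x+tw)-R(x)}t+\frac{R(x-t'w)-R(x)}{t'}+\frac\delta t+\frac\delta{t'}<\delta .$$
The first two terms have a nonnegative sum, so $t,t'>1$. Monotonicity of difference quotients then gives $w\in M(x)$. Thus $\delta(D(x)-D(x))^\circ\subset M(x)$. Comparing $D(x)$ with its John ellipsoid, we obtain
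$$(\operatorname{vol}M(x))^{-1}\le C\delta^{-n}\operatorname{vol}D(x).\tag{2}$$

Now put
$$H(x)=\delta\log\int\exp\big((\langle x,\zeta\rangle-R^*(\zeta))/\delta\big)\,d\zeta .$$
Consider the probability density proportional to $\exp(-(R(x)+R^*(\zeta)-\langle x,\zeta\rangle)/\delta)$. Its mean is $\nabla H(x)$, and its covariance matrix $\delta\nabla^2H(x)$ is positive definite. Hence $\nabla H$ maps $\mathbb R^n$ injectively into $L\mathbb B$, and $\int\det\nabla^2H\le CL^n$.

The exponential is at most $1$ everywhere and at least $1/e$ on $D(x)$. So the density is at most $e/\operatorname{vol}D(x)$. By Chebyshev's inequality, an ellipsoid of volume $C\det(\delta\nabla^2H(x))^{1/2}$ has probability at least $1/2$. Therefore
$$(\operatorname{vol}D(x))^2\le C\delta^n\det\nabla^2H(x).$$
Integration and (2) give (i).

(ii) After subtracting an affine function supporting $R$ at $x$, we have $0\le R\le\delta$ on $x+M(x)$. Let $z\in x+\frac12M(x)$ and $w\in\frac12M(x)$. Then $R(z+w)+R(z-w)-2R(z)\le2\delta$, so $w/2\in M(z)$ by convexity. This shows $\frac14M(x)\subset M(z)$. If $z\in x+\frac18M(x)$, it follows that $x\in z+\frac12M(z)$, and we may exchange $x$ and $z$. ∎

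**Lemma 2.4.** *Let $p_1,\dots,p_J$ be $\alpha$-paraconvex on an open ball $O$. There is a constant $C$ with the following property. Let $\Omega$ be a closed ball of radius $\tau$ whose concentric double $2\Omega$ lies in $O$. Let $0<\rho\le\min\{1,\tau/C\}$ and $\delta=\rho^{1+\alpha}$. Then $\Omega$ is covered by finitely many cells $X_\nu=x_\nu+\frac12M_\nu\subset O$, where $x_\nu\in\Omega$ and the $M_\nu\subset C\rho\mathbb B$ are symmetric convex bodies, such that*
$$\sum_\nu\frac1{\operatorname{vol}M_\nu}\le C(\tau+\rho^{1-\alpha})^n\rho^{-2n}.\tag{3}$$
*Moreover, for all $l$, $\nu$, $a\in\partial p_l(x_\nu)$, $x\in X_\nu$, $\xi\in\partial p_l(x)$ and $w\in M_\nu$,*
$$|p_l(x)-p_l(x_\nu)-\langle a,x-x_\nu\rangle|\le C\delta,\qquad|\langle\xi-a,w\rangle|\le C\delta.\tag{4}$$

**Proof.** Place the origin at the center of $\Omega$. Let $C_0$ be a common constant in (1), and put $K=JC_0$ and $\kappa=\rho^{\alpha-1}$. Note that $|w|^{1+\alpha}\le\delta+\kappa|w|^2$ for all $w$. The function $\tilde p=\sum_lp_l+(K+1)\kappa|\cdot|^2$ therefore satisfies
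$$\tilde p(z)\ge\tilde p(x)+\langle\zeta,z-x\rangle-K\delta\qquad(x,z\in2\Omega,\ \zeta\in\partial\tilde p(x)).$$
Let $R$ be the supremum of the affine functions $\tilde p(x)+\langle\zeta,\cdot-x\rangle$ over these $x$ and $\zeta$. It is convex on $\mathbb R^n$, its Lipschitz constant is at most $C(1+\kappa\tau)$, and $\tilde p\le R\le\tilde p+K\delta$ on $2\Omega$. Define $M(x)$ as in Lemma 2.3.

Let $x\in\Omega$ and $w\in M(x)$ with $|w|\le\tau$. Then $\tilde p(x+w)+\tilde p(x-w)-2\tilde p(x)\le(1+2K)\delta$, that is,
$$\sum_l\Big[p_l(x+w)+p_l(x-w)-2p_l(x)+2C_0(\delta+\kappa|w|^2)\Big]+2\kappa|w|^2\le(1+4K)\delta .$$
Each bracket is nonnegative by (1). Hence $|w|\le C_1\rho$ for a constant $C_1$, and each second difference of $p_l$ is at most $C\delta$. When $C_1\rho<\tau$, convexity of $M(x)$ shows that $M(x)\subset C_1\rho\mathbb B$, so the restriction $|w|\le\tau$ can be dropped.

For $a\in\partial p_l(x)$ put $e(w)=p_l(x+w)-p_l(x)-\langle a,w\rangle$. On $M(x)$ we have $e(w)\ge-C\delta$ by (1), and $e(w)+e(-w)\le C\delta$. Thus $|e|\le C\delta$ on $M(x)$. If $z\in x+\frac12M(x)$, $\xi\in\partial p_l(z)$ and $w\in\frac12M(x)$, then
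$$\langle\xi,w\rangle\le p_l(z+w)-p_l(z)+C\delta\le\langle a,w\rangle+C\delta .$$
By symmetry of $M(x)$, (4) holds for any $x_\nu\in\Omega$ and $M_\nu=M(x_\nu)$.

Consider any family of points $x_\nu\in\Omega$ for which the sets $x_\nu+\frac1{40}M_\nu$ are disjoint. Both parts of Lemma 2.3 give
$$\sum_\nu\frac1{\operatorname{vol}M_\nu}\le C\int(\operatorname{vol}M(z))^{-2}dz\le C\Big(\frac{1+\kappa\tau}\delta\Big)^n,$$
which is (3). Each term is at least $\rho^{-n}/C$, so there is a finite maximal family. For $x\in\Omega$, maximality gives a point $z$ common to $x+\frac1{40}M(x)$ and some $x_\nu+\frac1{40}M_\nu$. Then $M(x)\subset4M(z)\subset16M_\nu$. Hence $x-x_\nu\in\frac{17}{40}M_\nu$ and $x\in X_\nu$. ∎

## 3. Main Results

For $(c,u,v)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^q$ consider the fractional program
$$\begin{array}{lll}(\mathrm P_{c,u,v})&\min&\dfrac{f(x)}{g(x)}-\langle c,x\rangle\\[2mm]&\text{s.t.}&k_i(x)\le u_i,\quad i=1,\dots,m,\\&&h_j(x)=v_j,\quad j=1,\dots,q,\\&&x\in S.\end{array}$$
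All functions are locally Lipschitz on $\mathbb R^n$, $f\ge0$, $g>0$, and $S$ is closed. Put $\varphi=f/g$. For a feasible $x$ let $I(x)=\{i:k_i(x)=u_i\}$. The *active constraints* are the $k_i$ with $i\in I(x)$ and all the $h_j$.

The multiplier set $\Lambda(x)$ consists of all $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^q$ such that $\mu_i=0$ for $i\notin I(x)$ and
$$g(x)c\in\operatorname{co}\partial^*f(x)-\varphi(x)\operatorname{co}\partial_*g(x)+\sum_i\mu_i\operatorname{co}\partial^*k_i(x)+\sum_j\lambda_j\partial h_j(x)+N^C(S,x).\tag{5}$$
For $(c,u,v)=0$ and $h\in C^1$ this is the set studied in [1]. We call $x$ a *KKT point* if $\Lambda(x)\neq\emptyset$.

Let $W(x)$ be the linear span of $N^C(S,x)$ and of the sets $\partial\psi(x)-\partial\psi(x)$, where $\psi$ runs over $f$, $g$, the $k_i$ and the $h_j$. Put $U(x)=W(x)^\perp$; this subspace lies in $T^C(S,x)$. For each of these functions $\psi$, all elements of $\partial\psi(x)$ and of any admissible convexificator have the same orthogonal projection onto $U(x)$. We denote it by $\nabla_U\psi(x)$. The construction is modeled on the $\mathcal{VU}$-decomposition of [18].

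**Definition 3.1.** A feasible point $x$ satisfies the qualification **(LI)** if the vectors $\nabla_Uk_i(x)$, $i\in I(x)$, and $\nabla_Uh_j(x)$, $j=1,\dots,q$, are linearly independent. It satisfies condition **(E)** if either $q=0$, or $h$ is $C^1$ near $x$, the gradients $\nabla h_j(x)$ are linearly independent, and $\operatorname{int}T^C(S,x)\ne\emptyset$.

For $C^1$ data and $S=\mathbb R^n$, (LI) is the usual linear independence qualification. Condition (E) says nothing about the inequalities, or about the position of $S$ relative to the equalities.

Our first lemma is a variant of Clarke's generic calmness theorem [6]. It needs only Lipschitz data.

**Lemma 3.2.** *For almost every $(c,u,v)$, every local solution of $(\mathrm P_{c,u,v})$ that satisfies (E) is a KKT point, for every choice of bounded semi-regular convexificators.*

**Proof.** Put $F=\varphi-\langle c,\cdot\rangle$ and $V=\sum_i\max\{k_i-u_i,0\}+\sum_j|h_j-v_j|$. Call a feasible point *calm* if it is a local minimizer of $F+NV$ on $S$ for some $N>0$.

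*Step 1: a calm point $\bar x$ satisfying (E) is a KKT point.* Consider the compact convex set
$$A=\frac{\operatorname{co}\partial^*f(\bar x)-\varphi(\bar x)\operatorname{co}\partial_*g(\bar x)}{g(\bar x)}-c+N\sum_{i\in I(\bar x)}[0,1]\operatorname{co}\partial^*k_i(\bar x)+N\sum_j[-1,1]\nabla h_j(\bar x).$$
For $d\in T^C(S,\bar x)$ we have $d_S(\bar x+td)=o(t)$. Since $\varphi(\bar x)\ge0$, the definition of the convexificators gives
$$0\le(F+NV)^+(\bar x;d)\le\max_{a\in A}\langle a,d\rangle .$$
By separation, $0\in A+N^C(S,\bar x)$. Multiplying by $g(\bar x)$ gives (5).

*Step 2: for fixed $c$ and almost every $(u,v)$, all local solutions satisfying (E) are calm.* We may assume $m+q\ge1$. Let $\bar x$ be such a solution and put $\Theta=(F,k,h)$. If $q=0$, let $K=\mathbb R_+^{1+m}$.

If $q\ge1$, take $d\in\operatorname{int}T^C(S,\bar x)$. By [22] there is $\varepsilon>0$ such that $x+t(d+\varepsilon\mathbb B)\subset S$ for all $x\in S$ near $\bar x$ and all small $t\ge0$. Choose a rational vector $\gamma_0$ close to $Dh(\bar x)d$ and a large integer $N$. Since $Dh(\bar x)$ is onto, the Lyusternik-Graves theorem has the following consequence. For $x\in S$ near $\bar x$, small $t\ge0$ and $|\gamma-t\gamma_0|\le t/N$, there is $x'\in x+t(d+\varepsilon\mathbb B)\subset S$ with
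$$h(x')=h(x)+\gamma,\qquad F(x')\le F(x)+Nt,\qquad k_i(x')\le k_i(x)+Nt\ \ \text{for all } i.\tag{6}$$
In this case let
$$K=\{(a_0,\dots,a_m,\gamma):\ \text{for some }t\ge0,\ \ \min_ia_i\ge Nt\ \text{ and }\ |\gamma-t\gamma_0|\le t/N\}.$$

In both cases $K$ is a closed convex cone with interior points, and it contains $\mathbb R_+^{1+m}\times\{0\}$. Let $B$ be a small closed ball with rational center and radius such that $\bar x\in\operatorname{int}B$. Put $E=\Theta(S\cap B)+K$. Only countably many sets $E$ arise in this way.

The point $\bar y=(F(\bar x),u,v)$ belongs to $E$. Suppose that $(F(\bar x)-\eta,u,v)\in\Theta(x)+K$ for some $\eta>0$ and $x\in S\cap B$. If $q=0$, then $x$ is feasible and $F(x)<F(\bar x)$. If $q\ge1$, the corresponding $t$ satisfies $Nt<F(\bar x)-F(x)$, so it is small, and (6) gives a feasible $x'$ near $\bar x$ with $F(x')<F(\bar x)$. Neither is possible if $B$ is small enough. Hence $\bar y$ is a boundary point of $E$.

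The set $E$ is closed, is not the whole space, and satisfies $E+K=E$. So it is the epigraph of a Lipschitz function in a direction interior to $K$. Apply Rademacher's theorem and the area formula to the projection of its boundary onto the last $m+q$ coordinates. For $(u,v)$ outside a null set depending only on $E$, every boundary point over $(u,v)$ has a tangent hyperplane that is not parallel to the first axis. Discard these countably many null sets. Then there is $b\in\mathbb R^{m+q}$ with
$$\langle(1,b),y-\bar y\rangle\ge-o(|y-\bar y|)\qquad(y\in E,\ y\to\bar y).$$
Take $y=(F(x),\max\{k(x),u\},h(x))$, with $x\in S$ near $\bar x$ and the maximum taken coordinatewise. We obtain $F(\bar x)-F(x)\le(2|b|+1)V(x)$, so $\bar x$ is calm.

*Step 3: measurability.* Condition (E) defines a relatively open subset of $S$, by [22]. Calmness is an $F_\sigma$ condition on $(x,c,u,v)$. Local optimality is a Borel condition, because the optimal value over each closed rational ball is lower semicontinuous in $(c,u,v)$. So the set of parameters having a local solution that satisfies (E) and is not calm is a projection of a Borel set, and is Lebesgue measurable. It is null by Step 2 and Fubini's theorem. ∎

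The next lemma replaces Sard's theorem. Let $0\le r\le n$ and $N\in\mathbb N$. Suppose that, on an open ball $O$, each of the functions $f,g,\psi_0,\dots,\psi_r$ is a difference of two of the $\alpha$-paraconvex functions $p_1,\dots,p_J$. Put
$$\Delta(x)=\sum_l\big(\partial p_l(x)-\partial p_l(x)\big).$$
Consider the relations
$$c-\frac{\xi_f-\varphi(x)\xi_g}{g(x)}-\sum_{i=1}^rt_i\xi_i\in N\Delta(x),\tag{7}$$
$$\xi_0-\sum_{i=1}^rt_i'\xi_i\in N\Delta(x),\tag{8}$$
where $t,t'\in[-N,N]^r$, $\xi_f\in\partial f(x)$, $\xi_g\in\partial g(x)$ and $\xi_i\in\partial\psi_i(x)$.

For compact $X\subset O$, let $\mathcal B(X)$ be the set of all vectors $(c,\psi_0(x),\dots,\psi_r(x))\in\mathbb R^{n+r+1}$ such that $x\in X$ and (7) and (8) can be satisfied. Define $\mathcal B'(X)$ in the same way, using (7) alone. Both sets are compact, since the subdifferentials are bounded and have closed graphs.

**Lemma 3.3.** *Let $\Omega$ be a closed ball with $2\Omega\subset O$. If $\alpha\ge(n-1)/(n+1)$, then $\mathcal B(\Omega)$ is null. If $\alpha>1-1/n$, then $\mathcal B'(\Omega)$ is null.*

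**Proof.** Apply Lemma 2.4. The constants in Steps 1 and 2 do not depend on $\Omega$, $\rho$ or $\nu$.

*Step 1: one cell.* By John's theorem there is a matrix $T$ with $T\mathbb B\subset M_\nu\subset\sqrt n\,T\mathbb B$. Thus $\|T\|\le C\rho$ and $\operatorname{vol}M_\nu\le C|\det T|$. By (4), for each $\psi\in\{f,g,\psi_0,\dots,\psi_r\}$ there is a vector $a_\psi$ with $|a_\psi|\le C$ such that, for $x\in X_\nu$, $\xi\in\partial\psi(x)$ and $\zeta\in\Delta(x)$,
$$|\psi(x)-\psi(x_\nu)-\langle a_\psi,x-x_\nu\rangle|\le C\delta,\qquad|T^\top(\xi-a_\psi)|\le C\delta,\qquad|T^\top\zeta|\le C\delta.\tag{9}$$

The functions $1/g$ and $\varphi/g$ vary by at most $C\rho$ on $X_\nu$, and $\rho\|T\|\le C\rho^2\le C\delta$. Hence (7) places $T^\top c$ within $C\delta$ of a fixed translate of
$$\Big\{\sum_it_iT^\top a_{\psi_i}:t\in[-N,N]^r\Big\}.$$
This set has dimension at most $r$ and diameter at most $C\rho$. Since $\delta\le\rho$, the vector $c$ is confined to a set of volume at most $C\rho^r\delta^{n-r}/\operatorname{vol}M_\nu$.

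Each $\psi_i$ varies by at most $C\rho$ on $X_\nu$. If $\mathcal B(X_\nu)\neq\emptyset$, fix one $t'$ for which (8) holds at some point of $X_\nu$. By (9),
$$\Big|T^\top\Big(a_{\psi_0}-\sum_it_i'a_{\psi_i}\Big)\Big|\le C\delta,\tag{10}$$
so $\psi_0-\sum_it_i'\psi_i$ varies by at most $C\delta$ on the whole cell. Thus $(\psi_0,\dots,\psi_r)(X_\nu)$ has volume at most $C\rho^r\delta$. Without (8) we have the bound $C\rho^{r+1}$. Consequently
$$\operatorname{vol}\mathcal B(X_\nu)\le\frac{C\rho^{2r}\delta^{n-r+1}}{\operatorname{vol}M_\nu},\qquad\operatorname{vol}\mathcal B'(X_\nu)\le\frac{C\rho^{2r+1}\delta^{n-r}}{\operatorname{vol}M_\nu}.\tag{11}$$

*Step 2: summation.* From (3) and (11),
$$\operatorname{vol}\mathcal B(\Omega)\le C(\tau+\rho^{1-\alpha})^n\rho^{\,1+\alpha-(n-r)(1-\alpha)},\tag{12}$$
$$\operatorname{vol}\mathcal B'(\Omega)\le C(\tau+\rho^{1-\alpha})^n\rho^{\,1-(n-r)(1-\alpha)}.$$
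Letting $\rho\to0$ proves the lemma, except for $\mathcal B(\Omega)$ when $r=0$ and $\alpha=(n-1)/(n+1)$.

*Step 3: the critical case.* Now $r=0$, $\alpha<1$ and $\delta^{n+1}=\rho^{2n}$. For $\omega\in\mathcal B(\Omega)$ let $x(\omega)$ be the lexicographically smallest point of $\Omega$ that produces $\omega$. This is a Borel map. Let $\mathfrak m$ be the image under it of Lebesgue measure on $\mathcal B(\Omega)$. The measure $\mathfrak m$ is carried by the compact set
$$Z=\{x\in\Omega:\partial\psi_0(x)\cap N\Delta(x)\ne\emptyset\},$$
and $\mathfrak m(X)\le\operatorname{vol}\mathcal B(X)$ for compact $X\subset O$. We must show that $\mathfrak m(Z)=0$.

Apply (12) to a small ball $\Omega'$ of radius $\tau'$ centered in $\Omega$, and let $\rho\to0$. This gives $\mathfrak m(\Omega')\le C\tau'^n$. Hence
$$\mathfrak m\le C\operatorname{vol}.\tag{13}$$
Also $\Delta(x)=\{0\}$ almost everywhere, so $\nabla\psi_0=0$ almost everywhere on $Z$.

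Fix $\eta\in(0,1)$. Call a cell *thin* if $\operatorname{vol}M_\nu\le\eta\rho^n$. By (3), the total volume of the thin cells is at most
$$\eta^2\rho^{2n}\sum_\nu(\operatorname{vol}M_\nu)^{-1}\le C\eta^2 .$$
Let $C_1\rho$ bound the diameters of the cells, and put
$$Z_\rho=\{x\in Z:\operatorname{vol}((x+C_1\rho\mathbb B)\setminus Z)>\eta^2\rho^n\}.$$
By the Lebesgue density theorem, $\operatorname{vol}Z_\rho\to0$ as $\rho\to0$.

Suppose that $X_\nu$ is not thin and meets $Z\setminus Z_\rho$. Then $\operatorname{vol}(X_\nu\setminus Z)\le2^n\eta\operatorname{vol}X_\nu$. Consider the function $w\mapsto\psi_0(x_\nu+Tw)$ on the convex body $\frac12T^{-1}M_\nu$, which lies between $\frac12\mathbb B$ and $\frac{\sqrt n}2\mathbb B$. By (9) and (10) its gradient has norm at most $C\delta$, and the gradient vanishes outside a set of volume $C\eta$. Morrey's inequality with exponent $2n$ bounds the oscillation of this function by $C\delta\eta^{1/(2n)}$. For such cells the first estimate in (11) therefore improves by the factor $\eta^{1/(2n)}$.

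Use (13) for the thin cells and for $Z_\rho$, and sum the improved estimate over the cells just considered. We obtain
$$\mathfrak m(Z)\le C\eta^2+C\operatorname{vol}Z_\rho+C\eta^{1/(2n)}.$$
Let $\rho\to0$ and then $\eta\to0$. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $0<\alpha\le1$ and $\alpha\ge(n-1)/(n+1)$. Suppose that $f$, $g$, all $k_i$, all $h_j$ and $S$ are of class $\mathcal D^\alpha$. Then there is a null set $\mathcal N\subset\mathbb R^{n+m+q}$ such that the following statements hold for every $(c,u,v)\notin\mathcal N$ and every choice of admissible convexificators.*

*(i) Every KKT point $x$ of $(\mathrm P_{c,u,v})$ satisfies (LI), and $\Lambda(x)$ is a singleton. In particular, $\Lambda(x)$ is bounded at every feasible point.*

*(ii) Every local solution that satisfies (E) is a KKT point. In particular, if $q=0$, every local solution satisfies (LI) and has exactly one multiplier.*

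*(iii) If moreover $\alpha>1-1/n$, then at every KKT point $x$ we have $\mu_i>0$ for all $i\in I(x)$.*

**Proof.** Cover $S$ by countably many open balls $O$ on which the data, and a function $s$ as in Definition 2.1, are differences of $\alpha$-paraconvex functions. For each $O$, let $p_1,\dots,p_J$ list all the terms of these differences. We first show that
$$W(x)\subset\operatorname{span}\Delta(x)=\bigcup_{N\in\mathbb N}N\Delta(x)\qquad(x\in S\cap O).\tag{14}$$
The equality holds because $\Delta(x)$ is convex and symmetric. The sum rule gives $\partial\psi(x)-\partial\psi(x)\subset\Delta(x)$ for each of the data and for $\psi=s$. Since $x$ minimizes $s$, we have $0\in\partial s(x)$, and so $\partial s(x)\subset\Delta(x)$.

Let $d\perp\partial s(x)$. The Clarke derivative of $s$ at $x$ in the direction $d$ is then zero. As $z\to x$ in $S$ and $t\downarrow0$,
$$\varepsilon d_S(z+td)\le s(z+td)-s(z)\le o(t).$$
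Thus $d\in T^C(S,x)$. By polarity, $N^C(S,x)\subset\operatorname{span}\partial s(x)$, which proves (14).

Cover each $O$ by countably many closed balls $\Omega$ with $2\Omega\subset O$. Take any such $\Omega$, any $N\in\mathbb N$ and any list $\psi_0,\dots,\psi_r$ of constraints with distinct indices, where $r\le n$. Let $y_0,\dots,y_r$ be the corresponding coordinates of $(u,v)$. By Lemma 3.3, the parameters with $(c,y_0,\dots,y_r)\in\mathcal B(\Omega)$ form a null set. When $\alpha>1-1/n$, the same is true for $\mathcal B'(\Omega)$. Let $\mathcal N$ be the union of these countably many null sets and of the exceptional set of Lemma 3.2. It does not depend on the convexificators. Fix $(c,u,v)\notin\mathcal N$.

(i) Let $(\mu,\lambda)\in\Lambda(x)$, and choose $\Omega\ni x$. Let $c_U$ be the projection of $c$ onto $U(x)$. Projecting (5) onto $U(x)$ gives
$$g(x)c_U=\nabla_Uf(x)-\varphi(x)\nabla_Ug(x)+\sum_{i\in I(x)}\mu_i\nabla_Uk_i(x)+\sum_j\lambda_j\nabla_Uh_j(x).\tag{15}$$
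Suppose that (LI) fails. Choose active constraints $\psi_1,\dots,\psi_r$ whose projected gradients form a basis of the span of all the active projected gradients. Here $r=0$ is allowed. At least one active constraint $\psi_0$ is left over.

By (15) and the choice of the basis, the left-hand sides of (7) and (8) lie in $W(x)$ for suitable $t,t'$ and arbitrary Clarke subgradients. By (14), both relations hold for large $N$. Since $\psi_i(x)=y_i$, we get $(c,y_0,\dots,y_r)\in\mathcal B(\Omega)$, a contradiction. Hence (LI) holds, and (15) determines $(\mu,\lambda)$.

(ii) This follows from Lemma 3.2 and (i).

(iii) Suppose that $\mu_i=0$ for some $i\in I(x)$. Let $\psi_0=k_i$, and let $\psi_1,\dots,\psi_r$ be the other active constraints. By (LI), $r<n$. Now (14) and (15) give (7) for large $N$. Thus $(c,y_0,\dots,y_r)\in\mathcal B'(\Omega)$, a contradiction. ∎

In particular, the qualification (CQ2) of [1] holds almost always in the following setting.

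**Corollary 3.5.** *In addition to the hypotheses of Theorem 3.4, assume that $\operatorname{int}T^C(S,x)\neq\emptyset$ for all $x\in S$. Assume also that either $q=0$, or $q\le n$ and $h\in C^{n-q+1}$. Then, for almost every $(c,u,v)$, the following hold at every local solution $x$ and for all admissible convexificators. The set $\Lambda(x)$ is a singleton, the gradients $\nabla h_j(x)$ are linearly independent, and there is $d\in\operatorname{int}T^C(S,x)$ with*
$$\langle\nabla h_j(x),d\rangle=0\ \ \text{for all }j,\qquad\langle\xi,d\rangle\le-1\ \ \text{for all }\xi\in\operatorname{co}\partial^*k_i(x),\ i\in I(x).$$

**Proof.** Sard's theorem, applied to $h$ alone, shows that for almost every $v$ all feasible points satisfy (E). Theorem 3.4 then gives (LI) and a unique multiplier at each local solution $x$.

Take $d_0\in\operatorname{int}T^C(S,x)$. By (LI) there is $d_1\in U(x)$ such that, for all $j$ and all $i\in I(x)$,
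$$\langle\nabla_Uh_j(x),d_1\rangle=-\langle\nabla h_j(x),d_0\rangle,\qquad\langle\nabla_Uk_i(x),d_1\rangle=-1-\max_{\xi\in\partial^*k_i(x)}\langle\xi,d_0\rangle .$$
Since $U(x)\subset T^C(S,x)$, the vector $d=d_0+d_1$ has the required properties. ∎

Below the critical exponent the conclusion fails in the simplest setting, and no choice of convexificators restores it.

**Theorem 3.6.** *Let $n\ge2$ and $0<\alpha<(n-1)/(n+1)$. There are functions $f\ge0$ and $k$ on $\mathbb R^n$ with $\alpha$-Hölder gradients, and a compact set $G\subset\mathbb R^{n+1}$ of positive measure, with the following property. For every $(c,u)\in G$, the problem*
$$\min\ f(x)-\langle c,x\rangle\quad\text{s.t.}\quad k(x)\le u$$
*has a unique global solution $x$, and $k(x)=u$, $\nabla k(x)=0$, $\nabla f(x)=c$. Consequently, with $g\equiv1$ and $S=\mathbb R^n$, we have $\Lambda(x)=[0,\infty)$ for every choice of bounded semi-regular convexificators.*

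**Proof.** *Step 1: scales.* The decreasing map $\sigma\mapsto n(1-\sigma)-1$ fixes $(n-1)/(n+1)$. Hence there are large positive integers $A,B$ such that the numbers
$$\sigma=\frac A{A+B+3},\qquad\beta=\frac{nB}{A+B+3}-1$$
satisfy $\alpha<\beta<\sigma$. Put $P_j=2^{Aj}$ and $Q_j=2^{Bj}$. Define positive sequences by $\ell_0=\gamma_1=\tau_1=1$ and, for $j\ge1$,
$$\ell_{j-1}=2^jP_jL_j,\quad L_j=4^jQ_j\ell_j,\quad P_{j+1}\gamma_{j+1}=(1-2^{-j})\gamma_j,\quad Q_{j+1}^n\tau_{j+1}=(1-2^{-j})\tau_j .$$
Then $\ell_j=2^{-(A+B+3)j(j+1)/2}$. Every factor $2^{O(j)}$ is therefore $\ell_j^{o(1)}$, and
$$L_j=\ell_j^{1+o(1)},\qquad\gamma_j=\ell_j^{\sigma+o(1)},\qquad\tau_j=\ell_j^{1+\beta+o(1)}.$$

*Step 2: a Cantor set.* Let $[N]$ be the set of $N$ numbers $-\frac{N-1}2,-\frac{N-3}2,\dots,\frac{N-1}2$. Fix bijections $e_j:[Q_j]^n\to[Q_j^n]$ and a large integer $j_0$. To each sequence of digits $a_j\in[P_j]^n$, $b_j\in[Q_j]^n$, $j\ge j_0$, assign
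$$x=\sum_j(L_ja_j+\ell_jb_j),\qquad c_j=\sum_{j_0\le i\le j}\gamma_ia_i,\qquad c=\lim_jc_j,\qquad u=\sum_j\tau_je_j(b_j),$$
$$\Psi=\sum_j\Big(L_j\langle c_{j-1},a_j\rangle+\tfrac12\gamma_jL_j|a_j|^2+\ell_j\langle c_j,b_j\rangle\Big).$$
Let $\Gamma$ be the compact set of all the points $x$, and $G$ the compact set of all the pairs $(c,u)$.

We use one telescoping estimate throughout. If $d_i\in[N_i]$ and the weights $w_i>0$ satisfy $N_{i+1}w_{i+1}\le w_i$, then
$$\sum_{i\ge j}w_i|d_i|\le\tfrac12N_jw_j.\tag{16}$$
It shows that each coordinate of $c$, and also $u$, ranges over a Cantor set whose $j$th stage retains the fraction $1-2^{-j}$ of the preceding length. These $n+1$ numbers depend on separate digits. Hence $G$ is a product of sets of positive measure.

*Step 3: comparison of two points.* Take two digit sequences, one of them primed, and let $j$ be the first index with $(a_j,b_j)\ne(a_j',b_j')$. By (16),
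$$\tfrac12\ell_j\le|x'-x|\le\sqrt n\,P_jL_j,\qquad|c'-c|\le\sqrt n\,P_j\gamma_j,\qquad|u'-u|\le Q_j^n\tau_j.\tag{17}$$
In particular $c$, $u$ and $\Psi$ are functions of $x\in\Gamma$. Put $D=\Psi'-\Psi-\langle c,x'-x\rangle$. This is the difference between
$$\sum_i\Big(L_i\langle c_{i-1}'-c,a_i'\rangle+\tfrac12\gamma_iL_i|a_i'|^2+\ell_i\langle c_i'-c,b_i'\rangle\Big)$$
and the same sum without primes. The terms with $i<j$ cancel.

Write $d=a_j'-a_j\in\mathbb Z^n$ and $c-c_{j-1}=\gamma_j(a_j+\theta)$. By (16), $|\theta|_\infty\le\frac12(1-2^{-j})$. The terms containing $L_j$ contribute
$$\gamma_jL_j\big(\tfrac12|d|^2-\langle\theta,d\rangle\big)\ \ge\ 2^{-j-1}\gamma_jL_j|d|^2 .$$
Group the two terms containing $L_i$ for each $i>j$. Every remaining term is then the inner product of an increment $\ell_ib_i$ ($i\ge j$) or $L_ia_i$ ($i>j$), primed or not, with a vector of norm at most $C\gamma_j(1+|d|)$. By (16), their total is bounded in absolute value by
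$$C\gamma_j(1+|d|)Q_j\ell_j=C4^{-j}\gamma_jL_j(1+|d|),$$
where $C$ depends only on $n$. Hence $|D|\le\ell_j^{1+\sigma+o(1)}$. If $j_0$ is large enough, we also have:

- when $d\ne0$, $\ D\ge2^{-j-2}\gamma_jL_j$;
- when $d=0$, $\ b_j\ne b_j'$ and so $|u'-u|\ge2^{-j}\tau_j\ge2|D|$, because $\beta<\sigma$.

Since $\sigma>\alpha$, we can fix $\varepsilon>0$ with $\sigma-\varepsilon\ge\alpha$ and $(\sigma-\varepsilon)(1+\alpha)/\alpha\ge1+\sigma+\varepsilon$. Together with (17), the estimates above give, for all $x,x'\in\Gamma$,
$$|D|+|u'-u|\le C|x'-x|^{1+\alpha},\qquad|c'-c|\le C|x'-x|^{\sigma-\varepsilon},\tag{18}$$
$$D+|u'-u|\ge C^{-1}|x'-x|^{1+\sigma+\varepsilon}.\tag{19}$$

*Step 4: extension.* The inequalities (18) are the hypotheses of Whitney's extension theorem in the class $C^{1,\alpha}$ [24, Chapter VI] for the jets $(\Psi,c)$ and $(u,0)$. So there are bounded functions $\tilde\Psi$ and $k$ on $\mathbb R^n$, with $\alpha$-Hölder gradients, such that
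$$\tilde\Psi=\Psi,\quad\nabla\tilde\Psi=c,\quad k=u,\quad\nabla k=0\qquad\text{on }\Gamma .$$
Let $\vartheta$ be the regularized distance to $\Gamma$ [24, Chapter VI]. It is comparable to $d_\Gamma$ and smooth off $\Gamma$, with $|\nabla\vartheta|\le C$ and $|\nabla^2\vartheta|\le C/d_\Gamma$. Hence $\vartheta^{1+\alpha}$ has an $\alpha$-Hölder gradient that vanishes on $\Gamma$. For a large constant $N$, put
$$f=\tilde\Psi-k+N\vartheta^{1+\alpha}+N\ \ge0 .$$

Fix $x\in\Gamma$, with its pair $(c,u)$. Then $k(x)=u$, $\nabla k(x)=0$ and $\nabla f(x)=c$. Let $k(z)\le u$, and let $x'\in\Gamma$ be a point nearest to $z$. Put $w=|x'-x|$ and $t=|z-x'|$. Since $k(x)-k(z)=|k(z)-u|$, we have
$$\begin{aligned}f(z)-f(x)-\langle c,z-x\rangle&=\tilde\Psi(z)-\Psi-\langle c,z-x\rangle+|k(z)-u|+N\vartheta(z)^{1+\alpha}\\&\ge D+|u'-u|-|c'-c|\,t-Ct^{1+\alpha}+N\vartheta(z)^{1+\alpha}\\&\ge C^{-1}w^{1+\sigma+\varepsilon}-Cw^{\sigma-\varepsilon}t+(N/C-C)\,t^{1+\alpha}.\end{aligned}$$
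For every $\eta>0$, Young's inequality gives $w^{\sigma-\varepsilon}t\le\eta w^{(\sigma-\varepsilon)(1+\alpha)/\alpha}+C_\eta t^{1+\alpha}$. The number $w$ is bounded, so by the choice of $\varepsilon$ we may take $\eta$ small and then $N$ large, independently of $x$ and $z$, to make the last line positive unless $w=t=0$. Thus $x$ is the unique global solution.

Finally, the convex hull of a bounded semi-regular convexificator of a differentiable function contains its gradient. So (5) holds for every $\mu\ge0$. ∎

**Remark 3.7.** Theorem 3.4 cannot be extended from KKT points to all feasible points, and the perturbation $c$ cannot be omitted. For $n\ge3$, Whitney's construction [25] gives a bounded $C^2$ function $k$ whose critical values contain an interval. For every $u$ in that interval, (LI) fails at some point $x$ with $k(x)=u$. If $f=\sup k-k$, $g\equiv1$, $S=\mathbb R^n$ and $c=0$, this point is a global solution and $\Lambda(x)=[0,\infty)$.

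We make no claim that $\Lambda(x)$ is nonempty at local solutions violating (E), or that the exponent $1-1/n$ in Theorem 3.4(iii) is optimal.
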